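# Exact Influence Contributions in Social Advertising: A Dichotomy for Minor-Closed Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

After an advertising campaign, a platform knows who engaged and when, and must divide the credit among its influencers. Zhu, Tang, Tang and Chen formulated this task as *influence contribution allocation (ICA)*. Under the independent cascade (IC) model with discrete timestamps, they estimate the contributions by sampling.

In this paper, we ask on which networks these contributions can be computed exactly. With $k$ influencers, we give a deterministic algorithm that uses $O(2^k n^{2k+2g+1})$ arithmetic operations on networks of Euler genus $g$. In contrast, the influence spread of a single influencer is #P-hard on planar acyclic networks. We then classify all minor-closed classes of networks. If a class contains every *twin grid*, that is, a grid with two extra vertices joined to its first row, then ICA is #P-hard with two influencers. Otherwise, ICA is solvable in polynomial time for every fixed $k$, with exponent $O(k)$. Under the Exponential Time Hypothesis, this exponent cannot be reduced to $o(k)$, even on planar networks.

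## 1 INTRODUCTION

A platform that shares advertising revenue with influencers needs a payment rule that depends on the campaign result. Zhu et al. [24] divide the credit for each engaged user equally among the influencers who reach her, and average over the cascades consistent with the observed timestamps. Under the IC model they approximate this average by sampling, and they do not determine its exact complexity. Since the numbers are payments, it is natural to ask: *when can they be computed exactly?*

The evidence from influence spread is discouraging. Spread can be computed on networks of bounded treewidth [14, 15], but it is #P-hard for one influencer in a planar acyclic network [4, 16]. Every minor-closed class of unbounded treewidth contains all planar graphs, so treewidth marks the boundary for spread.

Observing the campaign moves this boundary. Consider users arranged in staggered rows, each following the two nearest users in the previous row with probability $1/2$. Influencer $a$ activates the left half of the first row, and influencer $b$ the right half. Before the campaign, the users that $a$ reaches in a later row can form exponentially many sets. Now suppose that everyone is seen to engage. A user who follows two users reached by $a$ is certainly reached by $a$, and a user who follows none is certainly not. Thus $a$ reaches an initial segment of each row, and it suffices to track the end of this segment.

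We determine how far this effect extends. Our contributions, all for the IC model with observed discrete timestamps, are as follows.

- We compute the contributions exactly on any fixed surface, in polynomial time for a fixed number $k$ of influencers (Theorem 2.2).
- We extend this to every minor-closed class that excludes a twin grid, and prove #P-hardness with $k=2$ for every other minor-closed class (Theorem 2.3).
- We show that planar ICA is #P-hard for unrestricted $k$, and that an exponent of order $k$ is necessary under the Exponential Time Hypothesis (ETH) (Theorem 2.4).

**Organization.** Section 2 states the problem and the results. Section 3 analyzes the conditioned cascade, and Section 4 gives the algorithms. Section 5 decomposes networks without a twin grid. Section 6 proves the lower bounds. Section 7 discusses related work, and Section 8 concludes.

## 2 PRELIMINARIES AND PROBLEM DEFINITION

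### 2.1 Influence Contribution

The input consists of a directed network with rational probabilities $p_{uv}\in(0,1]$, a set $S$ of $k$ influencers, and a feasible outcome of the IC process [12]. The outcome gives a timestamp $t(v)$ for each active node. The *cascade graph* $D$ consists of the $n$ active nodes and the edges $(u,v)$ with $t(v)=t(u)+1$. Let $I_v$ be the set of parents of $v$ in $D$, and put
$$q_{uv}=1-p_{uv},\qquad \beta_v=1-\prod_{u\in I_v}q_{uv}.$$

Given the outcome, the edges of $D$ are live independently with their probabilities, conditioned on every non-influencer having a live incoming edge [24, Propositions 3.4 and 3.5]. Let $S(v)$ be the set of influencers with a live path to $v$.

**Definition 2.1.** *Exact ICA* asks, for every $s\in S$, for
$$\psi(s)=\sum_{v\notin S}\mathbb E\left[\frac{\mathbf 1\{s\in S(v)\}}{|S(v)|}\right].$$

By [24, Theorem 3.6], $\psi$ is the Shapley value of the game
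$$f(A)=\sum_{z\notin S}\Pr[S(z)\cap A\ne\emptyset],\qquad A\subseteq S.\tag{1}$$

### 2.2 Main Results

Minors, connectivity and Euler genus refer to underlying undirected graphs. The *twin grid* $T_r$ is the $r\times r$ grid with two extra vertices, each adjacent to the whole first row. All our arithmetic is on rationals of polynomial bit length.

**Theorem 2.2.** *If $D$ has Euler genus at most $g$, exact ICA can be solved with $O(2^kn^{2k+2g+1})$ operations.*

**Theorem 2.3.** *Let $\mathcal G$ be a minor-closed class.*

1. *If some $T_r$ is not in $\mathcal G$, exact ICA on networks in $\mathcal G$ can be solved with $n^{O(k)}$ operations. The implied constant depends only on $r$.*
2. *Otherwise, exact ICA on networks in $\mathcal G$ is #P-hard, even for $k=2$.*

**Theorem 2.4.** *On planar networks, exact ICA is #P-hard when $k$ is part of the input. Under ETH, it has no algorithm with running time $F(k)L^{o(k)}$, where $L$ is the input length and $F$ is any computable function.*

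Hardness is under polynomial-time Turing reductions. For $r\ge4$, the graph $T_r$ has $K_5$ and $K_{3,r}$ as minors. It has no $K_6$ minor, since deleting one vertex makes it planar. So for fixed $k$, ICA is tractable on $K_5$-minor-free and on $K_{3,r}$-minor-free networks, whereas two influencers suffice for hardness on $K_6$-minor-free networks.

## 3 PROPERTY OF THE CONDITIONED CASCADE

By (1), it suffices to compute $\Pr[S(z)\cap A\ne\emptyset]$ for each $z$ and $A$. Fix them, delete the nodes that have no path to $z$, and order the rest topologically. Every nonempty suffix of this order is connected, because each of its nodes reaches $z$ within it.

Give $v$ the *color* $x_v=1$ if $S(v)\cap A\neq\emptyset$, and $x_v=0$ otherwise.

**Proposition 3.1.** *For $v\notin S$,*
$$\Pr[x_v=1\mid\text{earlier colors}]=\Big(1-\prod_{u\in I_v}q_{uv}^{x_u}\Big)\Big/\beta_v,\tag{2}$$
*where $0^0=1$. Every coloring of a prefix that has positive probability has at most $k$ monochromatic components.*

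*Proof.* The sets of live incoming edges remain independent across nodes after conditioning. We have $x_v=1$ exactly when a live edge comes from a parent of color 1, which gives (2). If all parents have the same color, $v$ gets that color. Hence every non-influencer has a parent of its own color, and every monochromatic component contains an influencer. □

**Lemma 3.2.** *Let $H$ be a graph with at most $n$ vertices and Euler genus at most $g$, and let $U$ be a connected vertex set. The two-colorings of $H-U$ with at most $k$ monochromatic components induce at most $2n^{2(k+g-1)}$ colorings of the neighborhood $N(U)$.*

*Proof.* In a fixed embedding, contract $U$ to a vertex $u$ and keep one edge to each neighbor. This orders $N(U)$ cyclically. Suppose that a coloring has $2j>0$ color changes in this order.

Contract each monochromatic component. Keep one edge at $u$ from each of the $2j$ runs of equal colors, and delete all other edges and all isolated vertices. The result is connected and bipartite, with at most $k+1$ vertices and $2j$ edges. Consecutive edges at $u$ have different ends, so every facial walk has length at least four, and there are at most $j$ such walks.

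Euler's formula gives $(k+1)-2j+j\ge2-g$, so $j\le k+g-1$. The positions of the changes and the color of one vertex determine the coloring of $N(U)$. □

## 4 EFFICIENT COMPUTATION

### 4.1 Exact Solution on Surfaces

The *frontier* of a prefix consists of its nodes that have a neighbor in the remaining suffix. Algorithm 1 maintains the distribution of the frontier colors. It does not need an embedding.

```
Algorithm 1: Frontier Sweep
Input: cascade graph D, target z, coalition A
Output: Pr[x_z = 1]
1  restrict D to the nodes that reach z and order them topologically;
2  start with the empty coloring, of weight 1;
3  foreach node v in order do
4      extend each stored coloring by x_v, weighting by (2),
         or setting x_v = 1{v in A} if v is an influencer;
5      forget the colors outside the frontier and z;
6      merge equal colorings and drop those of weight 0;
7  return the weight of x_z = 1;
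```

**Time Complexity.** By Proposition 3.1 and Lemma 3.2, the table has $O(n^{2(k+g-1)})$ entries. Each of the $n$ steps costs $O(n)$ per entry. Repeating over $n$ targets and $2^k$ coalitions proves Theorem 2.2.

### 4.2 Exact Solution on Clique-Sums

In a tree decomposition, an *adhesion set* is the intersection of two adjacent bags. The *torso* of a bag is its induced subgraph with every adhesion set completed to a clique.

**Definition 4.1.** A *$(g,w)$-decomposition* is a tree decomposition in which every torso has Euler genus at most $g$ and, in each bag, the adhesion sets of size at least four have a union of size at most $w$.

**Proposition 4.2.** *Given a $(g,w)$-decomposition of $D$, exact ICA can be solved with $n^{O(k+g+w)}$ operations.*

*Proof.* Fix $z$ and $A$, and restrict $D$ as before. Introduce a second bit $y_v$ at each node. By (2), the conditional probability of $x_v$ equals $\sum_{y_v}M_v(x_v,y_v)\prod_{u\in I_v}q_{uv}^{x_uy_v}$, where
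$$M_v(1,0)=M_v(0,1)=1/\beta_v,\qquad M_v(1,1)=-1/\beta_v,\qquad M_v(0,0)=1-1/\beta_v.$$
For an influencer, let $M_v$ indicate that $x_v=\mathbf 1\{v\in A\}$ and $y_v=0$. We must sum the product of all vertex factors $M_v$ and edge factors $q_{uv}^{x_uy_v}$ over the assignments with $x_z=1$.

Root the decomposition at a bag containing $z$. For a bag $B$, let $\sigma_B$ be its adhesion set with its parent, or $\{z\}$ at the root. Let $V_B$ consist of the vertices in its subtree outside $\sigma_B$. For each assignment on $\sigma_B$, let $F_B$ be the sum, over assignments on $V_B$, of the product of the factors that involve $V_B$. We compute these tables from the leaves upward. The root table and $M_z$ give the answer.

Call a child $C$ of $B$ *small* if $|\sigma_C|\le3$ and $V_C$ contains no influencer. Suppose that $\sigma_C=\{u,v,v'\}$, listed in topological order. Summing out the interior $y$-bits expresses $F_C$ as the expected product of the factors on edges from $V_C$ into $\sigma_C$, with interior colors generated by (2). No interior node precedes $u$, and those preceding $v$ all receive color $x_u$. Therefore
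$$F_C=F'(x_u,y_v)\,F''(x_u,x_v,y_{v'}).\tag{3}$$
The two factors are read off by setting $y_{v'}=0$ and $y_v=0$, respectively. If $|\sigma_C|=2$, only $F'$ occurs, and if $|\sigma_C|\le1$, then $F_C=1$.

Let $W$ be the union of $\sigma_B$ and the adhesion sets of the children that are not small. Then $|W|\le w+3k+3$. Enumerate the assignments on $W$, each of which fixes the table values of those children.

Group every remaining factor with the vertex whose $y$-bit it contains, using (3), and sum out $y_v$ for each $v\in B\setminus W$. The resulting weight of $v$ depends only on $x_v$ and the colors of its earlier torso neighbors. Suppose that $v\notin W\cup S$ and that all these neighbors have color $1-x_v$. Then so do the parents of $v$ inside small children, and the weight is zero by (2).

Now sweep $B$ as in Algorithm 1, with frontiers taken in the torso. The unprocessed vertices are the trace on $B$ of a connected set, so they are connected in the torso. Each stored coloring extends to a coloring of the processed vertices with at most $k+|W|$ monochromatic components. Lemma 3.2 bounds the table size by $n^{O(k+g+w)}$. □

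## 5 NETWORKS WITHOUT A TWIN GRID

Theorem 2.3(1) follows from Proposition 4.2 and the next statement. In this section, graphs are undirected, $r\ge4$, and *bounded* means bounded by a function of $r$.

**Proposition 5.1.** *For each $r$ there are $g$, $w$ and a polynomial-time algorithm that finds a $(g,w)$-decomposition of any $T_r$-minor-free graph.*

### 5.1 Tools

A graph is *quasi-4-connected* if it is 3-connected and every separation of order three has at most one vertex strictly on one of its sides. We use the following known results.

**(R1)** [10] Every graph has a tree decomposition, computable in polynomial time, whose adhesion sets have size at most three and whose torsos are minors of the graph. Each torso is quasi-4-connected or has at most four vertices.

**(R2)** [5, Theorem 12, applied to the apex graph $T_r$] Every $T_r$-minor-free graph is a clique-sum of pieces, each consisting of three parts:

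- a graph $\Gamma_0$ drawn on a surface of bounded Euler genus, in which every triangle bounds a disc face;
- boundedly many disjoint vortices;
- boundedly many apex vertices, adjacent in the piece only to apex and vortex vertices.

A *vortex* is a graph with a path decomposition of bounded width. It meets $\Gamma_0$ exactly in distinct vertices $\omega_1,\omega_2,\dots$, with $\omega_i$ in the $i$th bag. These vertices lie in order on the boundary of an otherwise empty disc.

**(R3)** [11, 17] Given cyclically ordered terminals of degree one, a *cross* is a pair of disjoint paths whose ends are alternating terminals. A graph without a cross is an edge-disjoint union of *cells* with the following properties. Each cell has at most three *attachments*, which include its terminals and the vertices it shares with other cells. The cells can be represented by subdiscs of a disc that meet only at attachments, with the terminals in order on the outer boundary.

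**(R4)** [18] A *linkage* is a family of disjoint paths. If a linkage with at most $p$ paths spans a graph, and no other linkage joins the same pairs, then the treewidth is at most a function of $p$.

**(R5)** [6] Treewidth is at most a function of Euler genus and radius.

Adding an edge or identifying two vertices increases Euler genus by at most two. We also need a standard rooted form of a grid lemma (cf. [19]).

**Lemma 5.2.** *Suppose that a graph drawn in a rectangle has $\ell\ge1$ disjoint bottom–top paths and $m\ge1$ disjoint left–right paths, whose ends are distinct terminals of degree one. Then deleting and contracting nonterminal edges, and deleting isolated vertices, produces the $m\times\ell$ grid with the terminals attached in order.*

*Proof.* Take a smallest such minor that retains both linkages. Every edge lies in exactly one linkage, and every nonterminal vertex lies in both. No edge of one linkage joins two vertices of the same path of the other, since rerouting would free an edge. So nonterminal horizontal edges join consecutive vertical paths $V_i,V_{i+1}$.

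If some horizontal path turns back, there is a horizontal subpath $uvu'$ with $u,u'\in V_i$ and $v\in V_{i+1}$. Choose one with $i$ minimum. The subpath of $V_i$ between $u$ and $u'$ has an inner vertex. By planarity, both horizontal edges at this vertex go left. This contradicts minimality if $i>1$, and is impossible if $i=1$. By symmetry, no vertical path turns back, so the graph is the grid. □

### 5.2 A Local Decomposition

Given a vertex set $X$, call a component *heavy* if it contains more than half of $X$. Write $N[C]=C\cup N(C)$.

**Lemma 5.3.** *There are bounded $g_1,w_1$ with the following property. If $G$ is quasi-4-connected and $T_r$-minor-free, and $X\subseteq V(G)$, then there is a set $W$ with $|W|\le w_1$ such that $G[N[C]]$ has Euler genus at most $g_1$ for any heavy component $C$ of $G-W$.*

*Proof.* We may assume that $G-W$ has a heavy component whenever $|W|\le w_1$. The constant $w_1$ is chosen last.

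**Step 1: a drawing.** Choose a piece $\Gamma$ from (R2) such that $G-V(\Gamma)$ has no heavy component. This piece is large, so $\Gamma_0$ has at least five vertices. Hence $\Gamma_0$ contains no $K_4$, whose facial triangles would fill the surface.

Concatenate the vortices, adding one-vertex vortices if necessary, to obtain boundary vertices $\Omega=\{\omega_1,\dots,\omega_\ell\}$ with $\ell\ge3$. Let $Y_i$ be the bag of $\omega_i$ together with all apex vertices.

The neighborhood of a component of $G-V(\Gamma)$ is a clique of $\Gamma$. Suppose that it lies in $\Gamma_0-\Omega$. By quasi-4-connectivity, it is then a facial triangle, and the component is a single vertex, the only one attached to that triangle. Add each such vertex to $\Gamma_0$ inside its face. Then delete each edge of $\Gamma_0$ that is absent from $G$ and has an end at distance at least two from $\Omega$ in $\Gamma_0$. We now have:

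- (a) every component of $G-V(\Gamma)$ is non-heavy and attaches to a clique of $\Gamma$;
- (b) every vertex of $\Gamma_0$ at distance at least two from $\Omega$ has the same edges in $G$ as in $\Gamma_0$.

At a bounded cost in genus, add to $\Gamma_0$ a vertex $c$ adjacent to $\omega_1,\dots,\omega_\ell$ in this cyclic order. The result is connected, so we may take its embedding to be cellular. Add the *rim* cycle $\omega_1\cdots\omega_\ell$ around $c$. In each face not incident with $c$, add a *face vertex* joined to all corners. Call this triangulation $G^+$. Let $d$ bound both its Euler genus and all $|Y_i|$.

The *level* of a vertex of $G^+$ is its distance from $c$. Vertices of level at least three are *high*. All other vertices of $G$ and $G^+$ are *low*. Property (b) applies to every high vertex of $G$.

Put $M=2r+1$, and let $\tau-2$ be the bound in (R4) for $M(2d+4)$ paths. Put $s=2\tau+r+1$ and $R=3s+2$. A *core* is a component of the subgraph of $G^+$ on the levels above $R$.

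**Step 2: choosing a core.** Let $a\ge4$ be the bound on $|W|$ obtained in Step 4, which does not depend on $w_1$. We claim that some core $K$ satisfies:

$(*)$ for every $W$ with $|W|\le a$, the heavy component of $G-W$ meets $K$.

Contracting all cores of $G^+$ gives radius at most $R+1$, and hence bounded treewidth by (R5). Add $Y_i$ to every bag containing $\omega_i$. The rim ensures that the bags containing any given vertex stay connected. By (a), some bag leaves no heavy component of $G$ when it is deleted. This bag is a union of boundedly many vertices and cores.

If $(*)$ failed for each of these cores, we could replace each by a set witnessing the failure. This would give a bounded set whose deletion leaves no heavy component, a contradiction for large $w_1$. So fix $K$ satisfying $(*)$. It contains more than four vertices of $G$.

**Step 3: blocks.** In the drawing, contract a spanning tree of $K$ to a point $\kappa$, keeping loops. Let $e_1,\dots,e_m$ be the edges of $G^+$ leaving $K$, in cyclic order. Fix a breadth-first tree rooted at $c$, and let $\pi_j$ be $e_j$ followed by the tree path to $c$.

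Contracting the tree edges in $\bigcup_j\pi_j$ leaves two vertices joined by $m$ edges. Call a face of this graph *regular* if it is a disc of length two. Euler's formula gives $\sum_\varphi(|\varphi|/2-\chi(\varphi))\le d$, where $|\varphi|$ is the length of the face $\varphi$ and $\chi(\varphi)$ is its Euler characteristic. A regular face contributes zero, and any other face at least $|\varphi|/4$. So at most $4d$ edges bound irregular faces. *Mark* their indices, and also $1$ and $m$.

If all faces between $e_j$ and $e_{j'}$ are regular, where $j<j'$, they lie in a disc face $O(j,j')$ of $\pi_j\cup\pi_{j'}$. We call it a *block*. Let $Z_j$ consist of the vertices of $G$ on $\pi_j$, including the end in $K$, together with $Y_i$ for the vertex $\omega_i$ on $\pi_j$.

For a face $O$ of any union of paths $\pi_j$, let $V_O$ consist of:

- the vertices of $\Gamma_0-K-\Omega$ drawn in $O$;
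- the vertices $v\in\bigcup_iY_i$ such that $\omega_i\in O$ whenever $v\in Y_i$;
- the components of $G-V(\Gamma)$ with a neighbor of one of these two kinds.

The vertices $\omega_i$ with $v\in Y_i$ form a rim path, which either stays in one face or meets one of the paths $\pi_j$. Together with (a), this shows that the sets $V_O$ are pairwise disjoint and avoid the sets $Z_j$ of those paths. It also shows that $N_G(V_O)\subseteq K\cup Z_j\cup Z_{j'}$ for a block $O=O(j,j')$.

For such a block, let $G_O$ consist of the edges of $G$ that meet $V_O$ or are among $e_{j+1},\dots,e_{j'-1}$. Detach the latter edges from $K$, giving each its own terminal. Call $O$ *crossed* if $G_O$ has a cross on these ordered terminals.

Scan each block between consecutive marks from left to right. From the current mark $j$, find the least $j'$ for which $O(j,j')$ is crossed, if there is one. Mark $j'-1$ and $j'$, and continue from $j'$. By Lemma 5.4 below, this adds boundedly many marks. Afterwards, no block between consecutive marks is crossed.

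**Step 4: bounding the genus.** Let $W_0$ be the union of the $Z_j$ over all marks. Apply (R3) to $G_O$ for every block $O$ between consecutive marks. Discard each cell that contains a vertex of $W_0$ other than an attachment. There are boundedly many such cells. Let $W$ consist of $W_0$ and their attachments, where a terminal stands for its original end in $K$. Then $|W|$ is bounded, which defines $a$.

In a retained cell, the attachments separate the other vertices from the rest of $G$. At least five vertices of $G$ lie in $K$, so by quasi-4-connectivity the cell has at most one vertex besides its attachments. It can therefore be drawn in its subdisc.

A regular face has just one corner at $\kappa$, so the loops in it can be pushed close to $\kappa$. We can thus keep the drawing of $G[K\cap V(G)]$ and draw the retained cells of each $G_O$ inside $O$. Identify the copies of each vertex of $W_0$, and add $G[W]$. This gives a subgraph $G'$ of bounded Euler genus.

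Every vertex of $G'-W$ has all its edges in $G'$. By $(*)$, the heavy component $C$ of $G-W$ meets $G'$. Hence $G[N[C]]\subseteq G'$. □

### 5.3 Many Crosses Give a Twin Grid

**Lemma 5.4.** *In Step 3, any sequence $O_1,\dots,O_\Lambda$ of consecutive crossed blocks has bounded length.*

*Proof.* Suppose that $\Lambda$ is large. In the drawing only, contract the tree edges between low vertices, so that these vertices all lie at $c$.

**A disc.** If a block $O$ does not touch $c$, then $G_O$ is drawn in its closure, a disc, and has no cross. So every $O_i$ touches $c$.

Suppose that two paths bounding $O_1,\dots,O_{\Lambda-1}$ meet away from $c$ and $\kappa$. Then they share their last edge, and only one face of their union touches $c$. But one face contains a crossed block between them, and another contains $O_\Lambda$. So these paths are internally disjoint, and $O_1,\dots,O_{\Lambda-1}$ fill a closed disc $\Delta$.

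Consider a cross whose edges at high vertices are drawn in $\Delta$. Both of its paths contain low vertices. Otherwise, one path would close at $\kappa$ into a curve that separates one end of the other path from both $c$ and its second end. The cross therefore has four *legs*, each running from a terminal to the first low vertex.

Choose legs $L$ in $O_1$ and $L'$ in $O_{\Lambda-1}$. They bound a disc $\Delta'$. For each $i=4,7,\dots,3s+1$, level $i$ separates $c$ from $\kappa$. All faces have length at most three, so this level contains an $L$–$L'$ path in $\Delta'$. Replace its face vertices by walks around their faces. By (b), we obtain disjoint $L$–$L'$ paths $H_1,\dots,H_s$ of $G$ on the levels $3,\dots,R$. Take them minimal, and number them from $c$ toward $\kappa$.

**Choosing crosses.** Take a cross in each of $O_3,O_5,\dots$, up to index $\Lambda-3$. A cross in $O(j,j')$ meets the others only in low vertices of $Z_j\cup Z_{j'}$, and there are at most $2d+2$ of these. The sunflower lemma and the pigeonhole principle give $M$ crosses $(P_i,Q_i)$, listed from left to right, such that:

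- any two crosses intersect in the same set $Z$;
- $Z\cap P_i$ and $Z\cap Q_i$ do not depend on $i$, where $P_i$ is the path with the leftmost terminal.

Cut the paths at $Z$, giving each resulting end its own copy. This gives a linkage with at most $M(2d+4)$ paths. Within its union with the $H_i$, choose a linkage $\mathcal L$ that joins the same pairs and has the fewest edges outside the $H_i$. Undoing the cuts gives crosses with the same two properties, and we keep their names.

**Keeping the crosses low.** A *bump* is a subpath of $\mathcal L$ with low ends and a nonempty interior of high vertices. It is drawn as a closed curve through $c$, and bounds a disc in $\Delta'$.

Suppose that a bump meets $H_i$ at $y$, where $i\ge2$. Inside its disc, a subpath of $H_{i-1}$ joins the two sides of the bump between $c$ and $y$. Take a minimal such subpath. Its interior must meet $\mathcal L$, since otherwise rerouting along it would improve $\mathcal L$. The vertex met lies on another bump, nested inside the first. By induction, a bump meeting $H_{2\tau}$ yields $\tau$ bumps that each meet all of $H_1,\dots,H_\tau$.

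In $\mathcal L\cup\bigcup_iH_i$, contract the edges common to $\mathcal L$ and the $H_i$. Then contract edges of the $H_i$ with an end off $\mathcal L$, until $\mathcal L$ is spanning. Any other linkage joining the same pairs would omit an edge of $\mathcal L$, and would lift to an improvement. So (R4) bounds the treewidth by $\tau-2$.

On the other hand, the unions of one of the $\tau$ bump interiors with one of $H_1,\dots,H_\tau$ are connected and pairwise intersect. Fewer than $\tau$ vertices cannot meet them all, so the treewidth is at least $\tau-1$. This contradiction shows that no bump meets $H_{2\tau},\dots,H_s$.

**Building $T_r$.** Apply Lemma 5.2 to these $r+2$ paths and the $4M$ legs, treating the low ends as separate terminals. Let $P_i^\circ$ and $Q_i^\circ$ be the subpaths of $P_i$ and $Q_i$ between their first and last low vertices. We obtain a grid minor disjoint from all these subpaths. Its columns are $p_1,q_1,p'_1,q'_1,p_2,\dots$. The path $P_i^\circ$ joins the first-row vertices of $p_i$ and $p_i'$, and $Q_i^\circ$ joins those of $q_i$ and $q_i'$. Call the columns $p_i',q_i',p_{i+1},q_{i+1}$ a *window*.

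First suppose that $Z\ne\emptyset$. By reflection, assume that it meets the $P_i$. Then $\bigcup_iP_i^\circ$ is connected, and we extend it up each column $p_i'$ to row two. Connect the $Q_i^\circ$ by routing from $q_i'$ to $q_{i+1}$ along row two. The two resulting connected sets are disjoint, and both meet row two in every window.

If $Z=\emptyset$, join $q_i'$ to $p_{i+1}$ along row one, and $p_i'$ to $q_{i+1}$ along row two. This gives two disjoint paths, which occupy row two in alternate windows.

In either case, contract the two sets. In each of the remaining $r$ rows, contract the $2r$ windows in consecutive pairs. The result contains $T_r$, a contradiction. □

### 5.4 The Global Decomposition

*Proof of Proposition 5.1.* First let $G$ be quasi-4-connected. We recursively decompose $G[N[C]]$ for connected sets $C$ with $|N(C)|\le2w_1$, starting from $C=V(G)$.

Let $X$ consist of $N(C)$ and one vertex of $C$. Find $W$ as in Lemma 5.3 by enumeration and genus testing [13]. Create the bag $X\cup(W\cap C)$, and consider each component $C'$ of the rest of $C$. If $C'$ lies in a heavy component of $G-W$, attach the leaf bag $N[C']$. Otherwise, $|N(C')|\le w_1+\lfloor|X|/2\rfloor\le2w_1$, and we recurse on $C'$.

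Every bag either has at most $3w_1+1$ vertices, or is a leaf that induces a graph of bounded genus and has one adhesion set, of bounded size. This is a $(g,w)$-decomposition for bounded $g$ and $w$.

For general $G$, decompose each torso from (R1) in this way. Each adhesion set from (R1) is a clique in its two torsos, and so lies in a bag of both decompositions. Joining those bags adds only adhesion sets of size at most three, and no new torso edges. □

## 6 HARDNESS

### 6.1 Signed Circuits

A *gate* with parameters $(\lambda,\mu)$ has two binary inputs. It outputs 1 with weight $0,\lambda,\mu,1$ on the inputs $00,10,01,11$, respectively, and outputs 0 with the complementary weight. The parameters may be any rationals. In particular, $(0,0)$ is AND and $(1,1)$ is OR.

A *row circuit* starts from a row of input bits. It repeatedly duplicates an entry, deletes an entry, or inserts a gate between two adjacent entries and applies it to them. Finally one output remains. The *value* of the circuit is the total weight of the executions with output 1, where weights multiply over gates. The circuit is planar, with its inputs and output on the outer face.

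**Lemma 6.1.** *Evaluating a row circuit reduces in polynomial time to evaluating the same circuit with gates given by (2).*

*Proof.* If $\frac12<\lambda,\mu<1$, the edge probabilities $(\lambda+\mu-1)/\mu$ and $(\lambda+\mu-1)/\lambda$ realize the gate in (2). Move the parameters of all gates linearly from $(2/3,2/3)$ to their targets, using one common variable. The value is a polynomial in this variable, of degree at most the number of gates. Evaluate it at enough points near the start, and interpolate. □

**Lemma 6.2.** *For $h\ge2$, counting the $h$-cliques of a graph reduces in polynomial time to evaluating row circuits on the inputs $c_j=j\bmod2$, for $0\le j\le h$.*

*Proof.* Add isolated vertices so that the number $\nu\ge2$ of vertices is a power of two. By duplication, create $\nu^2$ gaps between each two consecutive *separators* $c_{j-1}$ and $c_j$.

A row is *good* if the separators have their initial values and there are exactly $h$ changes between adjacent entries. It is *dead* if there are fewer than $h$ changes. No operation increases the number of changes, so dead rows stay dead. A good row encodes $h$ registers: register $j$ records which gap between $c_{j-1}$ and $c_j$ holds the change. We use two operations.

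*Moving a register.* Take consecutive entries $x,y,z$, where $y$ is not a separator. Apply the gate $(2\alpha,1-2\alpha)$ to $x,y$, and the gate $(1-2\alpha,2\alpha)$ to $y,z$. Combine the results by the gate $(\frac12,\frac12)$, and let its output replace $y$. The new entry is 1 with weight
$$\alpha(x+z)+(1-2\alpha)y.$$
On a good row, nothing happens if $x=z$. Otherwise, $y$ flips with weight $\alpha$. So $\alpha=1$ exchanges two adjacent register values, and $\alpha=\frac12$ averages them. Composing these steps, we can permute the values arbitrarily and can rerandomize any binary digit of a register.

*Forbidding a pair.* For $0<j<h$, replace $c_j$ by the AND of its neighbors if $j$ is even, and by their OR if $j$ is odd. A good row dies if both gaps next to $c_j$ hold changes, and is otherwise unaffected. By permuting before and after, we can forbid any pair of values in adjacent registers.

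View register $j$ as a pair $(u_j,v_j)$ of vertices. Randomize all $u_j$. Then, for $i=1,\dots,h$, rerandomize all $v_j$ and impose three conditions: $v_j=v_{j+1}$ for all $j<h$; $v_i=u_i$; and $u_j$ is adjacent to $v_j$ for all $j\ne i$. Every resulting row is good or dead. The total weight of the good rows is $h!\,\nu^{-h-h^2}$ times the number of $h$-cliques.

To extract this weight, keep only the separators. Apply the gate $(1-\rho,1-\rho)$ to each adjacent pair, and output the OR of the $h$ results. A pair gives 0 with weight $\rho$ if its entries differ, and with a constant weight otherwise. So the desired weight is the coefficient of $\rho^h$ in one minus the value of the circuit. Interpolation recovers it. □

### 6.2 From Circuits to Contributions

We turn a circuit with realizable gates into a network by making each duplicate a node with one parent. After adding the influencers below, subdivide edges so that the network is layered, with all influencers in layer zero. Keep the original probability on the last segment of each edge, and use probability one elsewhere. Let the outcome be that every node is active at the time of its layer.

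Let $z$ be the output node. We also add a sink $z'$. The share of $z'$ credited to an influencer is the difference between its contributions with and without $z'$.

*Proof of Theorem 2.3(2).* Let influencer $a$ be the parent of the odd-indexed inputs, and $b$ the parent of the even-indexed inputs. Give $z'$ the parents $z$ and $b$. All these edges have probability one. Since $b$ always reaches $z'$, the share of $a$ is half the value of the circuit.

Deleting $a$ and $b$ leaves a plane graph with all their neighbors on the outer face. Draw it above a line containing these neighbors, and approximate the drawing in a fine grid. This shows that the network is a minor of some $T_r$, so it lies in $\mathcal G$. Counting cliques of a given size is #P-hard [23], and Lemmas 6.1 and 6.2 complete the reduction. □

*Proof of Theorem 2.4.* Give each input a private influencer, joined with probability one. Give each odd-indexed input a second private influencer, joined with probability $\theta$. Let the parents of $z'$ be $z$ and $\ell$ further influencers, all joined with probability one. The network is planar.

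Let $Y\le2h+2$ be the number of influencers that reach $z$. Each of the last $\ell$ influencers has share $\mathbb E[1/(\ell+Y)]$. Taking $\ell=1,\dots,2h+3$ gives a nonsingular Cauchy system for the distribution of $Y$.

Let $Y_0$ count the inputs that reach $z$, and let $Y_1$ count the odd-indexed ones among them. The polynomial $\Phi(x,y)=\mathbb E[x^{Y_0}y^{Y_1}]$ does not depend on $\theta$, and
$$\mathbb E[x^Y]=\Phi(x,\,1-\theta+\theta x).$$
Interpolation therefore recovers $\Phi$, and the value of the circuit is $1-\Phi(1,0)$.

This polynomial-time reduction uses at most $4h+5$ influencers. It proves #P-hardness. It also proves the second claim, because under ETH, $h$-cliques cannot be detected in time $F(h)\nu^{o(h)}$ [3]. □

## 7 RELATED WORK

Zhu et al. [24] introduced ICA and established the conditional distribution and the Shapley interpretation that we use. Shen, Gilad and Roy [20] study Shapley attribution before the campaign. They give an exact algorithm for one diffusion step and prove #P-hardness from two steps on. Like our proof of Theorem 2.4, their reduction varies the number of auxiliary seeds and solves a linear system. Recent exact algorithms for influence spread assume bounded pathwidth or treewidth [14, 15]. On general graphs, Feng, Fu and Guo [7] approximate the underlying two-terminal reliability. Our tractable classes include classes of unbounded treewidth, on which the unconditioned problem is hard.

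Read backward in time, the conditioned cascade is a branching and coalescing walk. Tracking interval boundaries for such systems on a line is the classical empty-interval method [2]. Pfaffian formulas are known for particular rates on the line [8], and determinant formulas are known for coalescence without branching on planar acyclic graphs [21]. Algorithm 1 carries the idea of tracking boundaries to arbitrary probabilities and surfaces. Bounds related to Lemma 3.2, on the traces of connected cuts, appear in integer programming [1]. Interpolation in counting reductions goes back to Valiant [23].

The closest dichotomy is that of Thilikos and Wiederrecht [22] for counting perfect matchings. We borrow their strategy of collecting crosses along a vortex. They remove vortices by creating apex vertices, which is harmless for matchings. Since one apex vertex already makes ICA hard, Section 5 must also handle crosses that share vertices. The rerouting of bumps follows a standard use of the unique linkage theorem, as in [9].

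## 8 CONCLUSION

Under the IC model, observed timestamps make exact attribution possible on networks where exact prediction is #P-hard. For a fixed number of influencers, ICA takes polynomial time on every minor-closed class that excludes a twin grid. On every other minor-closed class, it is #P-hard with two influencers. Under ETH, the exponent $O(k)$ cannot be improved to $o(k)$ on planar networks. These results concern complexity, and we have not evaluated the algorithms experimentally. Algorithm 1 is elementary, while the general algorithm inherits large constants from graph minor theory.

## REFERENCES

[1] M. Aprile, S. Fiorini, G. Joret, S. Kober, M. Seweryn, S. Weltge, and Y. Yuditsky. 2025. Integer Programs with Nearly Totally Unimodular Matrices: The Cographic Case. In *Proc. SODA*.

[2] D. ben-Avraham, M. Burschka, and C. Doering. 1990. Statics and Dynamics of a Diffusion-Limited Reaction. *J. Stat. Phys.* 60.

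[3] J. Chen, X. Huang, I. Kanj, and G. Xia. 2006. Strong Computational Lower Bounds via Parameterized Complexity. *J. Comput. Syst. Sci.* 72.

[4] W. Chen, C. Wang, and Y. Wang. 2010. Scalable Influence Maximization for Prevalent Viral Marketing in Large-Scale Social Networks. In *Proc. ACM KDD*.

[5] Z. Dvořák and R. Thomas. 2014. List-Coloring Apex-Minor-Free Graphs. arXiv:1401.1399.

[6] D. Eppstein. 2000. Diameter and Treewidth in Minor-Closed Graph Families. *Algorithmica* 27.

[7] W. Feng, Y. Fu, and H. Guo. 2026. Approximating Two-Terminal Network Reliability. arXiv:2608.02523.

[8] B. Garrod, R. Tribe, and O. Zaboronski. 2016. Examples of Interacting Particle Systems on ℤ as Pfaffian Point Processes: Coalescing Branching Random Walks and Annihilating Random Walks with Immigration. arXiv:1605.09668.

[9] P. Golovach, G. Stamoulis, and D. Thilikos. 2023. Combing a Linkage in an Annulus. *SIAM J. Discrete Math.* 37.

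[10] M. Grohe. 2016. Quasi-4-Connected Components. In *Proc. ICALP*.

[11] K. Kawarabayashi, R. Thomas, and P. Wollan. 2018. A New Proof of the Flat Wall Theorem. *J. Combin. Theory B* 129.

[12] D. Kempe, J. Kleinberg, and É. Tardos. 2003. Maximizing the Spread of Influence Through a Social Network. In *Proc. ACM KDD*.

[13] B. Mohar. 1999. A Linear Time Algorithm for Embedding Graphs in an Arbitrary Surface. *SIAM J. Discrete Math.* 12.

[14] K. Nakamura and M. Nishino. 2026. Linear-Time Exact Computation of Influence Spread on Bounded-Pathwidth Graphs. arXiv:2604.13526.

[15] M. Požar. 2026. Exact Greedy Influence Maximization in Linear Time on Bounded-Treewidth Graphs. arXiv:2609.19960.

[16] J. S. Provan. 1986. The Complexity of Reliability Computations in Planar and Acyclic Graphs. *SIAM J. Comput.* 15.

[17] N. Robertson and P. Seymour. 1990. Graph Minors IX: Disjoint Crossed Paths. *J. Combin. Theory B* 49.

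[18] N. Robertson and P. Seymour. 2009. Graph Minors XXI: Graphs with Unique Linkages. *J. Combin. Theory B* 99.

[19] N. Robertson, P. Seymour, and R. Thomas. 1994. Quickly Excluding a Planar Graph. *J. Combin. Theory B* 62.

[20] F. Shen, A. Gilad, and S. Roy. 2026. Efficient Shapley-Based Influence Attribution in Social Networks. In *Proc. ACM KDD*. arXiv:2605.28086.

[21] P. Śniady and Á. Urbán. 2026. A Ghost Particle Approach to Determinant Formulas for Coalescing Particle Systems. arXiv:2602.10782.

[22] D. Thilikos and S. Wiederrecht. 2022. Killing a Vortex. In *Proc. IEEE FOCS*. arXiv:2207.04923.

[23] L. Valiant. 1979. The Complexity of Enumeration and Reliability Problems. *SIAM J. Comput.* 8.

[24] Y. Zhu, J. Tang, X. Tang, and L. Chen. 2022. Analysis of Influence Contribution in Social Advertising. *PVLDB* 15, 2, 348–360.
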